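\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{enumitem}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Rigidity of Gaussian regularization for Langevin semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which Langevin semigroups with Lipschitz drift satisfy derivative bounds of all orders with the growth $C^k\sqrt{k!}$ of the Ornstein--Uhlenbeck semigroup, a property used in Stein's method for steady-state diffusion approximation. With constants locally bounded in space, these bounds hold if and only if, after a rotation, the reversible measure is a product of one-dimensional densities $\theta_j^{-2}$, where each $\theta_j$ is an entire function of Gaussian growth satisfying explicit relations at its complex zeros. When these zeros are simple we list all the solutions, which include the logistic law and small perturbations of the Gaussian, and we obtain bounds that are uniform in space and dimension.
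\end{abstract}

\section{Introduction}

Take a probability measure $d\mu=e^{-V}dx$ on $\RR^d$ and let $(P_t)_{t\ge0}$ be the semigroup generated by $\LL=\Delta-\nabla V\cdot\nabla$. Stein's method compares $\mu$ with other measures by means of bounds on the derivatives of $P_t\phi$. Derivatives of a fixed order can be controlled under smoothness assumptions on $V$, see e.g. \cite{Gorham}, or under conditions on the iterated Gamma operators \cite{LNP}. When $\mu$ is Gaussian, Mehler's formula controls all orders at once:
\begin{equation}
\tag{G}\label{G}
\forall k\ge1,\ \forall t\in(0,1],\qquad \|\nabla^kP_t\phi(x)\|\le \frac{C^k\sqrt{k!}}{t^{(k-1)/2}}\sqrt{P_t\|\nabla\phi\|^2(x)}.
\end{equation}
The growth $\sqrt{k!}$ is slow enough to integrate the whole Taylor series of $P_t\phi$ against a jump with Gaussian tails. This was used in \cite{Bonis20} to obtain rates in Wasserstein distance for the central limit theorem.

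In order to treat other target measures, Proposition 5 of \cite{Bonis22} states a bound implying \eqref{G} under a curvature-dimension condition alone, and Remark 6 there suggests that the constant should not depend on $d$. The proposition cannot hold in this generality, because \eqref{G} makes $P_t\phi$ analytic, and $V$ along with it. In its proof, the function $\psi_\epsilon$ depends on the starting point $x$ but is held fixed when derivatives in $x$ are taken. This leads us to ask for which measures \eqref{G} is true. One could guess that it holds as soon as $V$ is convex and entire or, on the contrary, that it characterizes Gaussian measures.

Both guesses are wrong. We answer the question for all potentials with bounded Hessian, allowing $C$ to be a locally bounded function of $x$. Here are some consequences.
\begin{itemize}
\item If \eqref{G} holds, then $\mu$ is a product measure in some orthonormal coordinates. If in addition $V$ is entire, or if $d\ge2$ and $V$ is radial, then $\mu$ is Gaussian. For instance, \eqref{G} fails for $V=\|x\|^2/2+\epsilon\cos x_1+\mathrm{const}$ whenever $\epsilon\neq0$.
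\item For $a>0$, the density proportional to $(\cosh x)^{-a}$ satisfies \eqref{G} if and only if $a$ is an even integer. The density proportional to $e^{-x^2}(x^2+a)^{-2}$ satisfies it if and only if $a=1/2$.
\item For $|\epsilon|<1$, the density proportional to $\prod_{j} e^{-x_j^2}(1+\epsilon\operatorname{erf}x_j)^{-2}$ satisfies \eqref{G} with a constant depending on neither $x$ nor $d$.
\end{itemize}
These statements concern the regularization estimate only. We do not claim that the Wasserstein bounds of \cite{Bonis22} are false, and we do not treat non-constant diffusion matrices.

The bound \eqref{G} makes $P_t\phi$ an entire function of Gaussian growth, as is classical for the heat semigroup \cite{Hall}. We know of no earlier characterization of the diffusions with this property. The closest results come from integrable systems. In dimension one, the relations we find express the triviality of the monodromy of a Schr\"odinger operator, studied in \cite{DG,Oblomkov,Veselov}. In higher dimension, Berest and Veselov \cite{BV} showed by a residue argument that, if a Schr\"odinger operator has eigenfunctions with a terminating high-frequency expansion, then the poles of its potential lie on hyperplanes; see also Theorem 2.2 of \cite{CFV}. We borrow the use of residues from these works. Here, however, no such eigenfunctions are given, and the complex structure has to be extracted from an inequality on $\RR^d$. We then show that the positivity of the density excludes all the irreducible multidimensional arrangements of hyperplanes which appear in that theory, and this is the source of the product structure.

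The characterization is stated and proved in Section~\ref{sec:main}. It rests on the holomorphic extension of $e^{V/2}$, obtained in Section~\ref{sec:extension}, on the one-dimensional case, treated together with the examples in Section~\ref{sec:one}, and on a growth estimate, given in Section~\ref{sec:growth}.

\section{Notations}
\label{sec:notations}

Points of $\CC^d$ are written $z=x+iy$. We let $z\cdot w=\sum_jz_jw_j$ and call $z$ isotropic if $z\cdot z=0$. The Hermitian norm of a vector and the Hilbert--Schmidt norm of a tensor are both denoted by $\|\cdot\|$, and $B(z,r)$ is the ball of center $z$ and radius $r$. We write $\nabla^k\phi$ for the tensor of derivatives of order $k$ of $\phi$ and $\|\cdot\|_\mu$ for the norm of the complex space $L^2(\mu)$. A test function is a smooth bounded function with bounded gradient. The letters $C,c$ stand for positive constants which may change from line to line, and analytic continuations keep the name of the original function.

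The following is assumed throughout.
\begin{assumption}
\label{ass}
The potential $V$ is smooth, $\int e^{-V}dx=1$ and $-KI_d\le\nabla^2V\le KI_d$ for some $K>0$.
\end{assumption}
We set
\[
\theta=e^{V/2},\qquad W=\theta\,\Delta(1/\theta)=\tfrac14\nabla V\cdot\nabla V-\tfrac12\Delta V,
\]
so that $\LL(\theta\psi)=\theta(\Delta-W)\psi$. Let $p_t(x,x')$ be the transition density with respect to the Lebesgue measure, and let $m_t$ be the flow of $-\nabla V$. We use three known estimates, valid for $0<t\le1$, $r>1$, $f\ge0$ and real test functions $\phi$:
\begin{gather}
p_t(x,x')\le Ct^{-d/2}e^{-c\|x'-m_t(x)\|^2/t},\label{eq:gauss}\\
C_K^{-1}\,t\|\nabla P_t\phi\|^2\le P_t\phi^2-(P_t\phi)^2\le C_K\,tP_t\|\nabla\phi\|^2,\label{eq:poincare}\\
(P_tf(x'))^r\le e^{C_{K,r}\|x-x'\|^2/t}P_t(f^r)(x).\label{eq:harnack}
\end{gather}
They come from Theorem 1.1 of \cite{DM}, Theorem 4.7.2 of \cite{BGL} and \cite{Wang} respectively, and $C_K$ depends only on $K$. Since $e^{-V(x)}p_t(x,x')$ is symmetric, \eqref{eq:gauss} implies
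\begin{equation}
\label{eq:L2}
P_t|f|^2(x)\le Ce^{V(x)}t^{-d/2}\|f\|_\mu^2.
\end{equation}

Finally, we use the following observation twice.
\begin{enumerate}[label=(Z)]
\item\label{Z} If $g\not\equiv0$ is holomorphic near $z_0$, there are a unit vector $v$ and $c\in(0,1)$ such that $g$ has no zero on the closure of $B(z_0+rv,cr)$ for all small $r>0$.
\end{enumerate}
Indeed, any $v$ at which the lowest homogeneous part of $g$ does not vanish will do.

\section{A characterization of Gaussian regularization}
\label{sec:main}
\subsection{Statement}

We say that $\mu$ has \emph{Gaussian regularization} if there is a locally bounded function $C=C(x)$ such that \eqref{G} holds for every $x\in\RR^d$ and every test function $\phi$.

\begin{definition}
A function $\theta:\RR\to(0,\infty)$ is \emph{admissible} if it extends to an entire function with $|\theta(z)|\le Ce^{C|z|^2}$ and if, at each complex zero $b$, writing $\theta(b+h)=h^m\Theta(h)$ with $\Theta(0)\ne0$, we have
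\begin{equation}
\label{eq:adm}
\Theta'(0)=\Theta^{(3)}(0)=\dots=\Theta^{(2m-1)}(0)=0.
\end{equation}
\end{definition}

At a simple zero, \eqref{eq:adm} just says that $\theta''(b)=0$.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The measure $\mu$ has Gaussian regularization.
\item In some orthonormal coordinates, $d\mu=\prod_{j=1}^d\theta_j(x_j)^{-2}dx_j$ with $\theta_1,\dots,\theta_d$ admissible.
\end{enumerate}
Moreover, if for each $j$ the $j$-th factor satisfies \eqref{G} at $x_j$ with constant $C_0$, then $\mu$ satisfies \eqref{G} at $x$ with constant $C_KC_0$, where $C_K$ depends only on $K$.
\end{theorem}

The last assertion confirms, for the measures in (ii), the absence of dimension dependence expected in \cite{Bonis22}.

Let us derive the consequences listed in the introduction. If $V$ is entire, the functions $\theta_j$ have no zeros, so $V$ is quadratic by Hadamard's factorization theorem. A radial product measure in dimension $d\ge2$ is Gaussian by Maxwell's theorem. The function $\cosh^{a/2}$ is entire only if $m=a/2$ is an integer, and then $\Theta$ is a multiple of the even function $(\sinh h/h)^m$. For $\theta=e^{x^2/2}(x^2+a)$, condition \eqref{eq:adm} reads $b+1/(2b)=0$ with $b^2=-a$. The last example is a case of Proposition~\ref{pro:simple} below.

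\subsection{Proof}

Suppose first that (i) holds. By Proposition~\ref{pro:extension}, $\theta$ is entire and, for all $x,y\in\RR^d$ with $y\ne0$, the function $\tau\mapsto W(x+i\tau y)$ has no residue at $\tau=1$. Let $Z\subset\CC^d$ be the zero set of $\theta$. It is invariant under conjugation and does not meet $\RR^d$.

\subsubsection{The zeros lie on hyperplanes}

\begin{lemma}
\label{lem:hyper}
Each irreducible component of $Z$ is a hyperplane $H=\{\alpha\cdot z=b\}$, where $\alpha$ is a real unit vector and $b\notin\RR$. If $m$ is its multiplicity and $\theta=(\alpha\cdot z-b)^m\Theta$, then
\begin{equation}
\label{eq:stieltjes}
\alpha\cdot\nabla\Theta=0\quad\text{on }H.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma$ be a component. To show that it is a hyperplane, we may suppose $d\ge2$.

We first find a regular point of $\Sigma$ with a non-isotropic normal. The function $\chi(z)=\|y\|+\frac12\sqrt{1+\|x\|^2}$ attains its minimum over $\Sigma$ at a point $z_0$, which is not real. We have
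\[
\chi(z_0+h)=\chi(z_0)+\Re(p\cdot h)+O(\|h\|^2),\qquad p=(\nabla_x\chi-i\nabla_y\chi)(z_0),
\]
and $\Re(p\cdot p)<0$. Choose affine coordinates $(w_1,w')$ centered at $z_0$ with $w_1=p\cdot h$. Let $F$ be a reduced local equation of $\Sigma$, with lowest homogeneous part $F_0$ of degree $k$. By Hurwitz's theorem applied to $r^{-k}F(rw)$ as $r\to0$, a zero of $F_0$ with $\Re w_1<0$ would produce points of $\Sigma$ where $\chi<\chi(z_0)$. As the zero set of $F_0$ is a complex cone, $F_0$ is a multiple of $w_1^k$.

Apply \ref{Z} to the discriminant of the Weierstrass polynomial of $F$ in $w_1$. For $w'\in B(rv,cr)$, the $k$ roots of this polynomial are simple, hence holomorphic in $w'$, and they are $o(r)$ by Rouch\'e's theorem. By Cauchy's inequality, their gradients at $rv$ tend to zero. Thus the normal directions at some regular points of $\Sigma$ converge to that of $p$, which is not isotropic. Since the regular part of $\Sigma$ is connected, the normal is non-isotropic on a dense open subset of $\Sigma$.

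We can therefore take a small connected open piece $S$ of $\Sigma$ near which $\theta=F^m$, with $F$ holomorphic and $N=\nabla F\cdot\nabla F\neq0$. There,
\[
W=m(m+1)\frac{N}{F^2}-m\frac{\Delta F}{F}.
\]
If $z\in S$ and $\partial_vF(z)\ne0$, the residue at $0$ of $\zeta\mapsto W(z+\zeta v)$ is $mQ_z(v)/(\partial_vF(z))^3$, where
\[
Q_z(v)=(m+1)\left(\partial_vN\,\partial_vF-N\,\partial_v^2F\right)(z)-\Delta F(z)\,(\partial_vF(z))^2 .
\]
Hence the cubic form $v\mapsto\partial_vF(z)Q_z(v)$ vanishes at $v=z-\bar z$. Its value at $v=z-w$ is a holomorphic function of $(z,w)\in S\times\bar S$, where $\bar S$ is the conjugate of $S$. This function vanishes on the maximal totally real submanifold $\{w=\bar z\}$, so it vanishes identically.

There is a pair $(z,w)\in S\times\bar S$ such that $z-w$ is not tangent to $\bar S$ at $w$. Otherwise $\Sigma$ would be an affine tangent hyperplane of $\bar\Sigma$, hence equal to $\bar\Sigma$, and it would contain the real point $(z+\bar z)/2$. For such a $z$ and for all nearby points of $S$, the complex cone over $z-\bar S$ has non-empty interior, so $Q_z=0$. Taking $v$ tangent to $S$ gives $\partial_v^2F(z)=0$. Thus an open piece of $\Sigma$ is flat, and $\Sigma$ is a hyperplane.

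A hyperplane $\{\alpha\cdot z=b\}$ meets $\RR^d$ whenever $\Re\alpha$ and $\Im\alpha$ are linearly independent. So we may take $\alpha$ to be a real unit vector, and then $b\notin\RR$. Finally, with $\ell=\alpha\cdot z-b$, the function
\[
W-\frac{m(m+1)}{\ell^2}-\frac{2m}{\ell}\,\frac{\alpha\cdot\nabla\Theta}{\Theta}
\]
is holomorphic wherever $\Theta\ne0$. On $H$ we have $\alpha\cdot y=\Im b\ne0$, so the vanishing of the residue in the direction $y$ gives \eqref{eq:stieltjes}.
\end{proof}

\subsubsection{Orthogonality}

We call the components of $Z$ zero hyperplanes. They form a locally finite family.

\begin{lemma}
\label{lem:orth}
The normals of two zero hyperplanes are either parallel or orthogonal.
\end{lemma}

\begin{proof}
Suppose that two normals are neither. Let $\Pi\subset\RR^d$ be the plane they span and let $x_0+iy_0$ be a common point of the two hyperplanes. To each zero hyperplane $\{\alpha\cdot z=b\}$ with $\alpha\in\Pi$ and $\Re b=\alpha\cdot x_0$, associate the line $\{y\in\Pi:\alpha\cdot y=\Im b\}$, with the same multiplicity. This family of lines is locally finite, symmetric with respect to the origin, and avoids the origin. It contains two lines which are oblique, meaning neither parallel nor orthogonal. Every line of the family is then oblique to one of these two.

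Choose a line of the family closest to the origin, and orthonormal coordinates on $\Pi$ in which it is $\{y_1=a\}$ with $a>0$. Let $H$ be the corresponding hyperplane. We claim that, for every $s$, the slopes $p_j$ and multiplicities $m_j$ of the other lines through $(a,s)$ satisfy
\begin{equation}
\label{eq:balance}
\sum_jm_jp_j=0.
\end{equation}
This is a reduction to dimension two in the manner of Theorem 4.1 of \cite{CFV}. Put $w_1=z_1-x_{0,1}-ia$ and $w_2=z_2-x_{0,2}-is$. The zero hyperplanes containing $\{w_1=w_2=0\}$ are exactly $H=\{w_1=0\}$ and the hyperplanes $\{w_2=p_jw_1\}$. Near a generic point of this subspace, $\Theta$ is the product of $\prod_j(w_2-p_jw_1)^{m_j}$ and a non-vanishing holomorphic function. On $H$, \eqref{eq:stieltjes} thus gives $\sum_jm_jp_j/w_2=O(1)$ as $w_2\to0$, which proves \eqref{eq:balance}.

Among the points $(a,s)$ at which $\{y_1=a\}$ is crossed obliquely, choose one with $|s|$ minimal. Changing the sign of the coordinate $y_2$ if needed, we have $s\ge0$. By \eqref{eq:balance}, the family contains a line $y_2=s+p(y_1-a)$ with $p>0$. Its symmetric image crosses $\{y_1=a\}$ obliquely at height $2pa-s>-s$. Minimality forces $2pa-s\ge s$, that is $pa\ge s$. The distance from this line to the origin is then
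\[
\frac{pa-s}{\sqrt{1+p^2}}<a,
\]
which contradicts the choice of $a$.
\end{proof}

\subsubsection{Splitting of the potential}

By Lemma~\ref{lem:orth}, there are orthonormal coordinates in which every zero hyperplane has the form $\{z_j=b\}$. Locally, $\theta$ is then the product of a non-vanishing function and of powers of functions $z_j-b$. Hence $\partial_i\partial_jV$ is entire for $i\ne j$. Call an index $j$ free if there is no zero hyperplane $\{z_j=b\}$. For such an index, $\partial_j^2V$ is entire as well.

Let $\sigma$ be the function given by Proposition~\ref{pro:extension}(a) for $x_0=0$. Since $\sigma\nabla V$ is entire, $\sigma$ vanishes on $Z$. Jensen's formula on each coordinate axis shows that there are $O(R^2)$ distinct zero hyperplanes $\{z_j=b\}$ with $|b|\le 3R$. So, for large $R$, there is $\rho\in[R,2R]$ such that the torus $\{|z_1|=\dots=|z_d|=\rho\}$ is at distance at least $c/R$ from $Z$. By Proposition~\ref{pro:growth} and Cauchy's inequality, $\nabla^2V$ is bounded on this torus by a fixed power of $R$. The entire entries of $\nabla^2V$ are therefore polynomials. They are bounded on $\RR^d$, so they are constant.

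If $\{z_j=b\}$ is a zero hyperplane, then $\partial_jV=2m/(z_j-b)+2\partial_j\Theta/\Theta$. Differentiating \eqref{eq:stieltjes} along this hyperplane shows that the constant $\partial_i\partial_jV$ is zero for all $i\ne j$. Thus $V$ is the sum of a quadratic polynomial in the free variables and of functions of a single non-free variable. After a rotation of the free variables, $\mu$ is a product measure.

Each factor satisfies Assumption~\ref{ass}. Applying \eqref{G} to functions of one coordinate shows that it has Gaussian regularization, and Proposition~\ref{pro:one} gives (ii).

\subsubsection{Tensorization}

By Proposition~\ref{pro:one} again, the implication from (ii) to (i) follows from the last assertion of the theorem, which we now prove. Consider one factor. Applying \eqref{G} at time $t/2$ to $P_{t/2}\phi$, and then the first inequality of \eqref{eq:poincare}, we get
\[
\forall k\ge1,\qquad|\partial^kP_t\phi(x_j)|^2\le k!\,(C_KC_0^2/t)^k\left(P_t\phi^2-(P_t\phi)^2\right)(x_j).
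\]
With $s=t/(2C_KC_0^2)$, it follows that
\[
\sum_{k\ge0}\frac{s^k}{k!}|\partial^kP_t\phi(x_j)|^2\le P_t\phi^2(x_j).
\]
In other words, $\phi\mapsto(s^{k/2}\partial^kP_t\phi(x_j)/\sqrt{k!})_{k\ge0}$ is a contraction from $L^2(p_t(x_j,\cdot))$ to $\ell^2$. A tensor product of contractions between Hilbert spaces is a contraction. For the product semigroup, this gives
\[
\sum_{k\ge0}\frac{s^k}{k!}\|\nabla^kP_t\phi(x)\|^2=\sum_{\alpha\in\mathbb N^d}\frac{s^{|\alpha|}}{\alpha!}|\partial^\alpha P_t\phi(x)|^2\le P_t\phi^2(x)
\]
when $\phi$ is a finite sum of products of test functions of one variable. Bounded pointwise approximation and interior parabolic regularity extend the inequality to all test functions. We apply it to $\phi-P_t\phi(x)$ and use the second inequality of \eqref{eq:poincare}. This completes the proof of Theorem~\ref{thm:main}.

\section{Holomorphic extension under Gaussian regularization}
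\label{sec:extension}

In this section, we suppose that $\mu$ has Gaussian regularization and we prove the following result.

\begin{proposition}
\label{pro:extension}
Let $x_0\in\RR^d$.
\begin{enumerate}[label=(\alph*)]
\item There is an entire function $\sigma$ such that $\sigma(x_0)\neq0$, $|\sigma(z)|\le Ce^{C\|z\|^2}$ and $\sigma\nabla V$ is entire.
\item The function $\theta$ is entire.
\item For every real unit vector $\xi$, all the residues of $\tau\mapsto W(x_0+i\tau\xi)$ in $\{\Re\tau>0\}$ vanish.
\end{enumerate}
\end{proposition}

Since the constant in \eqref{G} is locally bounded, $P_t\phi$ is real analytic, and its Taylor series converges on all of $\CC^d$. Using $\sum_ka^k/\sqrt{k!}\le\sqrt2e^{a^2}$, we obtain, for $h\in\CC^d$ and $0<t\le1$,
\begin{equation}
\label{eq:E1}
t^{-1/2}|P_t\phi(x+h)-P_t\phi(x)|+\|\nabla P_t\phi(x+h)\|\le Ce^{C\|h\|^2/t}\sqrt{P_t\|\nabla\phi\|^2(x)},
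\end{equation}
with $C$ locally bounded in $x$. Combine this with \eqref{eq:L2}, the density of $C_c^\infty$ in the Sobolev space $H^1(\mu)$ and the spectral bound $\|\nabla P_{t/2}f\|_\mu\le t^{-1/2}\|f\|_\mu$. We find that $P_tf$ is entire for every $f\in L^2(\mu)$, with
\begin{equation}
\label{eq:E2}
|P_tf(x+h)|\le Ct^{-d/4}e^{C\|h\|^2/t}\|f\|_\mu.
\end{equation}
As $t\mapsto P_t$ is a holomorphic family of contractions of $L^2(\mu)$ on $\{\Re t>0\}$, the function $P_tf(z)$ is holomorphic on $\{\Re t>0\}\times\CC^d$.

Item (a) follows at once. Take $\phi_j\in C_c^\infty$ equal to $x_j$ near $x_0$, let $u_j=P_t\phi_j$ and $\sigma=\det(\partial_iu_j)$. For small $t$ we have $\sigma(x_0)\neq0$, and Cramer's rule applies to the system $\nabla V\cdot\nabla u_j=\Delta u_j-P_t\LL\phi_j$. In particular, $\nabla V$ is meromorphic on $\CC^d$ and holomorphic near $\RR^d$, and the equation $\partial_tP_tf=\LL P_tf$ holds away from its poles.

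For the other two items, we need to replace the unspecified constant in the exponent of \eqref{eq:E2} by that of the heat semigroup.

\begin{lemma}
\label{lem:sharp}
For all $R,\epsilon>0$ there is $C>0$ such that, for $\|z\|\le R$, $\Re t>0$ and $f\in L^2(\mu)$,
\[
|P_tf(z)|\le C\exp\left(\frac{(\|\Im z\|+\epsilon)^2}{4\Re t}\right)\|f\|_\mu.
\]
\end{lemma}

Estimates of this kind are classical in a small complex neighborhood of the real domain \cite{Boutet}. We need one which holds across the poles of $\nabla V$, about which nothing is known yet.

\subsection{Proof of Lemma~\ref{lem:sharp}}

For $\omega\ge1$, let $\mathcal H_\omega$ be the spectral subspace of $-\LL$ associated with $[0,\omega^2]$. Any $u\in\mathcal H_\omega$ can be written $P_tf$ with $\|f\|_\mu\le e^{t\omega^2}\|u\|_\mu$, and is therefore entire. Let
\[
B_\omega(z)=\max\{|u(z)|:u\in\mathcal H_\omega,\ \|u\|_\mu\le1\},\qquad
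\Phi(z)=\limsup_{\omega\to\infty,\ z'\to z}\frac{\log B_\omega(z')}{\omega}.
\]
The functions $\log B_\omega$ are continuous, non-negative and plurisubharmonic. Taking $t=r/\omega$ in \eqref{eq:E2} shows that $\omega^{-1}\log B_\omega$ is locally uniformly bounded and that $\Phi(x+h)\le r+C(x)\|h\|^2/r$ for all $r>0$. Thus $\Phi$ is plurisubharmonic, vanishes on $\RR^d$ and satisfies $\Phi(z)\le C\|z\|$. The Phragm\'en--Lindel\"of principle on the lines $x+\CC y$ gives $\Phi(z)\le C\|y\|$. We claim that
\begin{equation}
\label{eq:Phi}
\Phi(z)\le\|y\|.
\end{equation}

If this is false, then for some $\epsilon>0$ the function $\Phi-\chi$, where
\[
\chi(z)=\epsilon\sqrt{1+\|x\|^2}+(1+2\epsilon)\|y\|+\epsilon\|y\|^2,
\]
has a positive maximum $M$, attained at a non-real point $z_0$. Near $z_0$, the function $\chi$ is smooth and $\|\nabla_y\chi\|^2-\|\nabla_x\chi\|^2\ge1+4\epsilon$.

We first move the maximum away from the poles. By \ref{Z}, for small $r$ there is a closed ball $D\subset B(z_0,2r)$ of radius $cr$ on which $\sigma$ does not vanish. The function $M-\Phi+\chi$ is non-negative, and its average on $B(z_0,2r)$ is $O(r^2)$ by the sub-mean value inequality. Hence it is $O(r^2)$ at some point of the concentric ball $D'\subset D$ of radius $cr/2$. Take a smooth function $\beta$ supported in the interior of $D$, equal to $r^{3/2}$ on $D'$, with $\|\nabla\beta\|\le C\sqrt r$. Set $\tilde\chi=\chi-\beta$. For a fixed small $r$,
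\[
\max_D(\Phi-\tilde\chi)>M\ge\max_{\partial D}(\Phi-\tilde\chi),\qquad\|\nabla_y\tilde\chi\|^2-\|\nabla_x\tilde\chi\|^2\ge1+\epsilon\ \text{ on }D.
\]
Along a sequence $\omega\to\infty$, the maximum of $\log B_\omega-\omega\tilde\chi$ on $D$ is therefore attained at an interior point $z_\omega$. Choose a unit vector $u\in\mathcal H_\omega$ with $|u(z_\omega)|=B_\omega(z_\omega)$. Then $\Re\log u-\omega\tilde\chi$ has a local maximum at $z_\omega$. At this point,
\[
\nabla\log u=\omega p,\quad\text{where } p=\nabla_x\tilde\chi-i\nabla_y\tilde\chi,
\]
and $\Re(h\cdot\nabla^2\log u\;h)\le C\omega\|h\|^2$ for all $h\in\CC^d$. Multiplying $h$ by complex numbers of modulus one shows that $\nabla^2\log u=O(\omega)$. Since $\nabla V$ is bounded on $D$,
\[
\LL u(z_\omega)=\left(\omega^2\,p\cdot p+O(\omega)\right)u(z_\omega),\qquad|p\cdot p|\ge1+\epsilon.
\]
However, $\LL u\in\mathcal H_\omega$ has norm at most $\omega^2$, so $|\LL u(z_\omega)|\le\omega^2B_\omega(z_\omega)=\omega^2|u(z_\omega)|$. This contradiction proves \eqref{eq:Phi}.

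By compactness, $B_\omega(z)\le Ce^{\omega(\|y\|+\epsilon/2)}$ for $\|z\|\le R$ and $\omega\ge1$. Decomposing $f$ along the spectral intervals $[n,n+1)$ of $\sqrt{-\LL}$, we get
\[
|P_tf(z)|\le C\|f\|_\mu\sum_{n\ge0}e^{-n\epsilon/2}\,e^{n(\|y\|+\epsilon)-n^2\Re t}.
\]
The lemma follows by maximizing the last exponent over $n$.

\subsection{Proof of Proposition~\ref{pro:extension}}

It remains to prove (b) and (c). We will recover $\theta$ on a complex line as a limit of high-frequency solutions of the diffusion equation. Fix $\chi\in C_c^\infty(\RR^d)$ equal to $1$ on $B(x_0,1)$. For $\eta>0$ and $\Re\tau>0$, let
\[
f_\eta(x)=\chi(x)\theta(x)e^{-i\xi\cdot x/(2\eta)},\qquad
v_\eta(\tau,x)=e^{(2i\xi\cdot x-\tau)/(4\eta)}\,(P_{\eta\tau}f_\eta)(x+i\tau\xi).
\]
The function $v_\eta$ is holomorphic in $\tau$. Call a polygonal path $\gamma$ starting at $0$ \emph{progressive} if its first segment is real, if $\Re\tau$ increases strictly along it, and if it avoids the discrete set of zeros of $\tau\mapsto\sigma(x_0+i\tau\xi)$. Apart from these zeros, every point of the right half-plane is the end of a progressive path.

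Fix such a path. Take $\delta<1/3$ such that $\sigma(x+i\tau\xi)\ne0$ for $\tau\in\gamma$ and real $x$ with $\|x-x_0\|\le3\delta$. On this set, let $\vartheta(\tau,x)$ be the continuation of $\theta(x+i\tau\xi)$ along $\gamma$, obtained by integrating $\nabla V/2$ and exponentiating. It does not vanish. A direct computation shows that $\psi=v_\eta/\vartheta$ satisfies
\begin{equation}
\label{eq:boost}
\partial_\tau\psi=\eta\left(\Delta_x\psi-W(x+i\tau\xi)\psi\right),\qquad\psi(0,x)=1.
\end{equation}
Continuity at $\tau=0$ along $\gamma$ follows from \eqref{eq:E1}.

We claim that, uniformly on this set, as $\eta\to0$,
\begin{equation}
\label{eq:apriori}
|\psi|+\|\nabla_x\psi\|\le e^{o(1/\eta)}.
\end{equation}
Let $\kappa>0$ be small. For $\tau\in(0,\kappa]$, the left-hand side is at most $C\eta^{-2}e^{C\kappa/\eta}$ by \eqref{eq:E1}, with $C$ independent of $\kappa$. On the rest of $\gamma$ we have $\Re\tau\ge\kappa$. Since $\|f_\eta\|_\mu$ does not depend on $\eta$, Lemma~\ref{lem:sharp} and Cauchy's inequality give, for any $\epsilon>0$, the bound
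\[
\frac{C_\epsilon}{\eta}\exp\left(\frac{(\Re\tau+\epsilon)^2-(\Re\tau)^2}{4\eta\Re\tau}\right).
\]
Choosing $\kappa$ and then $\epsilon$ small proves \eqref{eq:apriori}.

Let $\rho$ be a smooth cutoff equal to $1$ on $B(x_0,\delta)$ and supported in $B(x_0,2\delta)$. Let $\tilde W(\tau,x)$ be the product of $W(x+i\tau\xi)$ and a cutoff equal to $1$ on $B(x_0,2\delta)$ and supported in $B(x_0,3\delta)$. By \eqref{eq:boost},
\[
\partial_\tau(\rho\psi)=\eta(\Delta-\tilde W)(\rho\psi)-\eta E,\qquad E=2\nabla\rho\cdot\nabla\psi+\psi\Delta\rho.
\]
We iterate Duhamel's formula along $\gamma$, using the heat kernel $g_s(x)=(4\pi s)^{-d/2}e^{-\|x\|^2/(4s)}$. If $\tau'$ precedes $\tau$ on $\gamma$, then $|\arg(\tau-\tau')|$ is at most a constant smaller than $\pi/2$. Hence
\[
|g_{\eta(\tau-\tau')}|\le Cg_{C\eta\Re(\tau-\tau')}.
\]
By the semigroup property of this majorant, the term of order $n$ in $\tilde W$ of the propagator from $\tau'$ to $\tau$ has a kernel bounded by $C\frac{(C\eta)^n}{n!}g_{C\eta\Re(\tau-\tau')}$.

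The source $E$ vanishes on $B(x_0,\delta)$, so by \eqref{eq:apriori} it contributes $O(e^{-c/\eta})$ at $x_0$. For the initial datum $\rho$, the term of order zero is $1+O(e^{-c/\eta})$ at $x_0$, and the terms of order at least two sum to $O(\eta^2)$. In the term of order one, each convolution changes a Lipschitz function by $O(\sqrt\eta)$. We conclude that, uniformly in $\tau\in\gamma$,
\begin{equation}
\label{eq:wkb}
v_\eta(\tau,x_0)=\vartheta(\tau,x_0)\left(1-\eta\int_0^\tau W(x_0+i\tau'\xi)\,d\tau'+O(\eta^{3/2})\right),
\end{equation}
where the integral is taken along $\gamma$.

Now let $\tau_0$ be any point with $\Re\tau_0>0$. For small $r$, the boundary of the square with vertices $\tau_0\pm r$ and $\tau_0\pm ir$ is covered by two progressive paths. By \eqref{eq:wkb} and the maximum principle, $v_\eta(\cdot,x_0)$ converges uniformly on this square. So it converges locally uniformly in the half-plane, to a holomorphic function $v$ which continues $\theta(x_0+i\tau\xi)$. In the same way, $(v-v_\eta(\cdot,x_0))/\eta$ converges to a holomorphic function $v^{(1)}$. By \eqref{eq:wkb}, $v^{(1)}/v$ is a meromorphic primitive of $W(x_0+i\tau\xi)$, which proves (c).

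Using both $\xi$ and $-\xi$, we see that the restriction of $\theta$ to any real line extends to an entire function. By Siciak's theorem on separately analytic functions \cite{Siciak}, a function on $\RR^d$ which is entire in each variable when the others are real and fixed extends to an entire function on $\CC^d$. This proves (b).

\section{Diffusions on the real line}
\label{sec:one}
\subsection{Context and statement}

In this section $d=1$, so that $\LL u=u''-2(\theta'/\theta)u'$.

\begin{proposition}
\label{pro:one}
The measure $\mu$ has Gaussian regularization if and only if $\theta$ is admissible.
\end{proposition}

The meaning of \eqref{eq:adm} is given by the next lemma. It is a form of the trivial monodromy criterion of Duistermaat and Gr\"unbaum \cite{DG}, see also \cite{Veselov}. We include a proof, based on their sign argument.

\begin{lemma}
\label{lem:frob}
Suppose $\theta$ is entire. Then \eqref{eq:adm} holds at every zero of $\theta$ if and only if, for every $\lambda\in\CC$, all the solutions of $\LL u=\lambda u$ are entire.
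\end{lemma}

When the zeros are simple, the measures can be listed and the bound is uniform.

\begin{proposition}
\label{pro:simple}
Up to an affine change of variable and a constant factor, the admissible functions without multiple zeros and with $\theta^{-2}$ integrable are $\theta(x)=\cosh x$ and
\begin{equation}
\label{eq:weber}
\theta(x)=e^{x^2/2}\int_\RR\left(a_+1_{s>0}+a_-1_{s<0}\right)|s|^{\nu-1}e^{-(x-s)^2}ds,\qquad a_+,a_-,\nu>0.
\end{equation}
The corresponding measures satisfy Assumption~\ref{ass}, and they satisfy \eqref{G} with a constant independent of $x$.
\end{proposition}

The first case is the logistic law. In \eqref{eq:weber}, $\nu=1$ gives $e^{x^2/2}(1+\epsilon\operatorname{erf}x)$, and the measure is strongly log-concave for small $\epsilon$. Taking $\nu=3$ and $a_+=a_-$ gives $e^{x^2/2}(x^2+1/2)$. The operators associated with \eqref{eq:weber} are Darboux transforms of the harmonic oscillator, which are known to be exactly solvable \cite{HZ,Mielnik}. We do not know whether the constant in \eqref{G} can always be taken independent of $x$ when $\theta$ has multiple zeros.

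\subsection{Proof of Lemma~\ref{lem:frob}}

Near a zero $b$ of multiplicity $m$, write $2\Theta'/\Theta=\sum_j\beta_jh^j$. Condition \eqref{eq:adm} is equivalent to $\beta_0=\beta_2=\dots=\beta_{2m-2}=0$. The point $b$ is a regular singular point with exponents $0$ and $2m+1$. Thus all solutions are holomorphic at $b$ if and only if the recursion
\[
n(n-2m-1)u_n=\lambda u_{n-2}+\sum_{l=1}^{n-1}l\beta_{n-1-l}u_l,\qquad u_0=1,\quad u_1=0,
\]
can be solved, that is, if its right-hand side vanishes for $n=2m+1$. Under \eqref{eq:adm}, it vanishes for all odd $n\le2m+1$, by induction.

Otherwise, let $q<m$ be the first index with $\beta_{2q}\ne0$. For $j\le m$, $u_{2j}$ is a polynomial of degree $j$ in $\lambda$, whose leading coefficient $a_j$ has sign $(-1)^j$. For $n=2j+1$, the right-hand side vanishes if $j\le q$. If $q<j\le m$, it is a polynomial of degree at most $j-q$, in which the coefficient of $\lambda^{j-q}$ is $\beta_{2q}r_j$, with
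\[
r_q=0,\qquad r_j=\frac{r_{j-1}}{(2j-1)(2j-2m-2)}+2(j-q)a_{j-q}.
\]
By induction, $r_j$ is non-zero with sign $(-1)^{j-q}$. Hence $r_m\neq0$, and the recursion cannot be solved for all $\lambda$.

\subsection{Proof of Proposition~\ref{pro:one}}

\subsubsection{Necessity}

Suppose $\mu$ has Gaussian regularization. Then $\theta$ is entire by Proposition~\ref{pro:extension}. Let $u$ solve $\LL u=\lambda u$ on $\RR$. By Gr\"onwall's lemma, $|u|+|u'|\le Ce^{(K+1)x^2}$. If $(X_s)_{s\ge0}$ is the diffusion and $t$ is small, \eqref{eq:gauss} shows that the local martingale $e^{-\lambda s}u(X_s)$ is a square integrable martingale on $[0,t]$. Thus $P_tu=e^{\lambda t}u$.

Let $u_n=u\,\chi(\cdot/n)$, where $\chi\in C_c^\infty$ equals $1$ near $0$. By \eqref{eq:gauss} and by \eqref{eq:E1} at $x=0$, we have $|P_tu_n(z)|\le Ce^{C|z|^2}$ uniformly in $n$. By Montel's theorem, $u$ is entire and satisfies a bound of the same form. Lemma~\ref{lem:frob} gives \eqref{eq:adm}. Taking $\lambda=0$ and $u(x)=\int_0^x\theta^2$ gives the growth condition on $\theta$.

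\subsubsection{Sufficiency}

Suppose $\theta$ is admissible. In what follows, $0<t\le1$ and the constants are uniform for $x$ in a compact interval.

\emph{Solutions of the eigenvalue equation.} Let $u^0_\lambda$ and $u^1_\lambda$ solve $\LL u=\lambda u$, with $(u(x),u'(x))$ equal to $(1,0)$ and $(0,1)$ respectively. By Lemma~\ref{lem:frob} and the maximum principle, they are entire in $(\lambda,z)$. Let $\omega\ge1$, $|\lambda|\le\omega^2$ and $u\in\{u_\lambda^0,\omega u^1_\lambda\}$. Gr\"onwall's lemma for $|u|+|u'|/\omega$, along a ray avoiding the zeros of $\theta$, gives
\[
\log^+|u(x+re^{i\varphi})|\le\omega r+2\int_0^r\left|\frac{\theta'}{\theta}(x+se^{i\varphi})\right|ds.
\]
For $r\ge1$, the disc $B(x,2r)$ contains $O(r^2)$ zeros $b$ of $\theta$, counted with multiplicity. The Poisson--Jensen formula gives $|\theta'/\theta(z)|\le Cr+2\sum_b|z-b|^{-1}$ on $B(x,r)$, so the area integral of $|\theta'/\theta|$ on $B(x,r)$ is $O(r^3)$. Moreover, $\theta'/\theta$ is bounded near $x$. Summing over dyadic annuli, we see that the average over $\varphi$ of the integral above is at most $C(1+r^2)$. As $\log^+|u|$ is subharmonic, taking $r=2|h|$ yields $|u(x+h)|\le Ce^{6\omega|h|+C|h|^2}$. Writing $u^i_\lambda=\sum_j\lambda^je^i_j$, Cauchy's inequality gives
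\begin{equation}
\label{eq:ej}
\forall\omega\ge1,\qquad|e_j^0(x+h)|+\omega|e^1_j(x+h)|\le C\omega^{-2j}e^{6\omega|h|+C|h|^2}.
\end{equation}

\emph{Extension of the semigroup.} Let $f\in L^2(\mu)$ and $u=P_tf$. Since $\|\LL^jP_{t/2}f\|_\mu\le j!(2/t)^j\|f\|_\mu$, the estimates \eqref{eq:poincare} and \eqref{eq:L2} give
\begin{equation}
\label{eq:Lj}
|\LL^ju(x)|+\sqrt t\,|(\LL^ju)'(x)|\le Ct^{-1/4}j!\,(2/t)^j\|f\|_\mu.
\end{equation}
For real $z$, let $\mathcal Ig(z)=\int_x^z\theta(s)^2\int_x^sg(r)\theta(r)^{-2}dr\,ds$. Then $e_j^i=\mathcal I^je_0^i$ and $u=u(x)e_0^0+u'(x)e_0^1+\mathcal I\LL u$. Iterating gives the generalized Taylor formula
\[
u(z)=\sum_{j\ge0}\left(\LL^ju(x)\,e_j^0(z)+(\LL^ju)'(x)\,e_j^1(z)\right),
\]
because, for fixed $t$, the remainder $\mathcal I^n\LL^nu$ is $O(C^nn!/(2n)!)$ on compact intervals. We bound the $j$-th term at a complex point $z=x+h$ by \eqref{eq:Lj} and by \eqref{eq:ej} with $\omega^2=16(j+1)/t$. For this choice, $j!(2/t)^j\omega^{-2j}\le8^{-j}$ and $6\omega|h|\le j+1+144|h|^2/t$. Thus $P_tf$ is entire and
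\begin{equation}
\label{eq:suffL2}
|P_tf(x+h)|\le Ct^{-1/4}e^{C|h|^2/t}\|f\|_\mu.
\end{equation}

\emph{Pointwise bound.} Fix $x'\in\RR$ and let $f=p_{t/2}(\cdot,x')$. By invariance of $\mu$ and \eqref{eq:gauss}, the density $e^{-V}$ is bounded. So $\|f\|_\mu^2=e^{-V(x')}p_t(x',x')\le Ct^{-1/2}$, uniformly in $x'$. By \eqref{eq:suffL2}, the entire function $F(h)=\sqrt t\,p_t(x+h,x')$ satisfies $|F(h)|\le Ce^{C|h|^2/t}$. For real $h$, applying \eqref{eq:harnack} with $r=8/7$ to the bounded function $\sqrt tf$ gives
\[
F(h)\le Ce^{Ch^2/t}F(0)^{7/8}.
\]
For non-real $h$, consider the half-disc of radius $A|h|$ which contains $h$ and has a real diameter centered at $0$. Choose the absolute constant $A$ so that this diameter has harmonic measure at least $6/7$ from $h$. Since $F(0)\le C$, the two-constants theorem gives $|F(h)|\le Ce^{C|h|^2/t}F(0)^{3/4}$. By Cauchy's inequality on the circle of radius $\sqrt{kt}$,
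\[
|\partial_x^kp_t(x,x')|\le C^k\sqrt{k!}\,t^{-k/2-1/8}\,p_t(x,x')^{3/4}.
\]
By \eqref{eq:gauss}, $\int p_t(x,x')^{1/2}dx'\le Ct^{1/4}$. Integrating against $\phi-P_t\phi(x)$ and using the Cauchy--Schwarz inequality, we obtain
\[
|\partial^kP_t\phi(x)|^2\le C^{2k}k!\,t^{-k}\left(P_t\phi^2-(P_t\phi)^2\right)(x).
\]
Together with \eqref{eq:poincare}, this proves \eqref{G}.

\subsection{Proof of Proposition~\ref{pro:simple}}

If $\theta$ is admissible without multiple zeros, then $q=\theta''/\theta$ is entire. For an entire function of order at most two and any $\epsilon>0$, we have $|\theta''/\theta|\le|z|^{2+\epsilon}$ on arbitrarily large circles \cite{Gundersen}. So $q$ is a real polynomial of degree at most two. Since $\theta$ has no real zero, Sturm's comparison theorem shows that $q$ is a non-negative constant or a quadratic polynomial with positive leading coefficient. In the first case, positivity and the integrability of $\theta^{-2}$ leave only the hyperbolic cosine.

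In the second case, we can assume $q=x^2+2\nu-1$. The existence of a positive solution implies that $-\partial^2+q$ is non-negative, so $\nu\ge0$. If $\nu=0$, the positive solutions are the multiples of $e^{-x^2/2}$, and $\theta^{-2}$ is not integrable. If $\nu>0$, an integration by parts shows that both functions
\[
e^{x^2/2}\int_0^\infty s^{\nu-1}e^{-(s\mp x)^2}ds
\]
solve $\theta''=q\theta$. Each tends to $0$ at one end of the line and to infinity at the other. Positivity and integrability therefore give \eqref{eq:weber}.

Conversely, all these functions are entire with Gaussian growth and solve $\theta''=q\theta$. Hence their zeros are simple and they are admissible. The integral $g$ in \eqref{eq:weber} satisfies $g\ge c(1+|x|)^{\nu-1}$ and $|g'|+|g''|\le C(1+|x|)^{\nu-1}$. So Assumption~\ref{ass} holds after normalization, as it does for the hyperbolic cosine.

It remains to prove the uniform bound. We let $t$ range over any bounded interval, which takes care of the affine change of variable. We have
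\[
(\LL u)'=(\LL-V'')u'=\theta\,(\partial^2-q)(u'/\theta).
\]
Let $M_t$ be the kernel of $e^{t(\partial^2-q)}$. Then
\[
(P_t\phi)'(x)=\int\frac{\theta(x)M_t(x,x')}{\theta(x')}\,\phi'(x')\,dx',
\]
and the kernel in this integral lies between $0$ and $e^{Kt}p_t(x,x')$ by the Feynman--Kac formula. Now $M_t$ is a multiple of the heat kernel or of Mehler's kernel, so $|M_t(x+iy,x')|/M_t(x,x')$ equals $e^{y^2/(4t)}$ or $e^{y^2\coth(2t)/2}$. The formulas for $\theta$ also give $|\theta(x+iy)|\le e^{y^2/2}\theta(x)$. Using \eqref{eq:harnack} with $r=2$, we obtain, uniformly in $x\in\RR$ and $h\in\CC$,
\[
|(P_t\phi)'(x+h)|\le Ce^{C|h|^2/t}P_t|\phi'|(x+\Re h)\le Ce^{C|h|^2/t}\sqrt{P_t|\phi'|^2(x)}.
\]
Cauchy's inequality on the circle of radius $\sqrt{kt}$ gives \eqref{G}.

\section{Growth arguments}
\label{sec:growth}

We finally prove the estimate used to split the potential. Recall that $Z$ is the zero set of $\theta$.

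\begin{proposition}
\label{pro:growth}
If $\mu$ has Gaussian regularization, there are $A,C>0$ such that
\[
\forall z\in\CC^d\setminus Z,\qquad\|\nabla V(z)\|\le C\left(\frac{1+\|z\|}{\min(1,\dist(z,Z))}\right)^A.
\]
\end{proposition}

\begin{proof}
It is enough to find $A\ge2$ such that the following holds for all large $R$.
\begin{enumerate}[label=($*$)]
\item If $\|z_0\|\le R$, $0<\delta\le1$, $M=\|\nabla V(z_0)\|>0$, and $\nabla V$ is holomorphic with $\|\nabla V\|\le2M$ on $B(z_0,\delta)$, then $M\le(R/\delta)^A$.
\end{enumerate}
Indeed, let $r(z)=\min(1,\dist(z,Z),R-\|z\|)$. By Lemma~\ref{lem:hyper}, $r\|\nabla V\|$ is bounded on $B(0,R)\setminus Z$. Hence $r^A\|\nabla V\|$ attains its maximum over this set at some point $z_0$. Since $r$ is $1$-Lipschitz, ($*$) applies with $\delta=r(z_0)/(2A)$. So this maximum is at most $(2AR)^A$, which gives the proposition.

The proof of ($*$) is a dimension count. Where the drift is very large, a solution of the diffusion equation is almost determined by few Taylor coefficients, whereas there are many independent solutions on $\RR^d$. The constants below do not depend on $R$, $z_0$, $\delta$ or $M$.

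\emph{A large space of solutions.} Let $n=\lceil R^2\rceil$ and let $\mathcal E$ be the space of dimension $n^d$ spanned by the functions
\[
1_{[0,R]^d}(x)\,\theta(x)\prod_{j=1}^d\sin(\pi l_jx_j/R),\qquad1\le l_1,\dots,l_d\le n.
\]
Let $f\in\mathcal E$ with $\|f\|_\mu=1$, and put $U(t,z)=P_tf(z)$. Since $\|\nabla V\|\le CR$ on the cube, we have $\|\nabla f\|_\mu\le CR$. Jensen's inequality for the spectral measure of $f$ gives $\int\bar fP_1f\,d\mu\ge e^{-CR^2}$. Together with \eqref{eq:E2} at $x=0$, this provides $C_1$ such that
\begin{equation}
\label{eq:two}
\sup_{[0,R]^d}|U(1,\cdot)|\ge e^{-C_1n},\qquad|U(t,z)|\le e^{C_1n}\ \text{ for }|t-1|\le\tfrac12,\ \|z-z_0\|\le4dR.
\end{equation}
The cube lies in the closure of $B(z_0,2dR)$. On it, $U(1,\cdot)$ differs by at most $2^{-N}e^{C_1n}$ from its Taylor polynomial $T_N$ of degree $N$ at $z_0$. Taking $N=A_1n$ with a large fixed integer $A_1$, we get
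\begin{equation}
\label{eq:lower}
\sup_{B(z_0,2dR)}|T_N|\ge\tfrac12e^{-C_1n}.
\end{equation}

\emph{Straightening the drift.} After relabeling the coordinates, Cauchy's inequality gives $|\partial_1V|\ge M/(2\sqrt d)$ on $B(z_0,c\delta)$. In the variable $\zeta=(z-z_0)/\delta$, the equation $\partial_tU=\LL U$ reads
\[
\frac{\nabla V}{\partial_1V}\cdot\nabla_\zeta U=\frac{1}{\delta\,\partial_1V}\left(\Delta_\zeta U-\delta^2\partial_tU\right).
\]
The vector field on the left has first component $1$ and is bounded by $4\sqrt d$. Let $\zeta(w)$ be its flow at complex time $c'w_1$ starting from $(0,c'w_2,\dots,c'w_d)$. For a small $c'=c'(d)$, this is a holomorphic chart on the polydisc of radius $2$. The bounds on the chart and on its inverse depend only on $d$. In this chart,
\begin{equation}
\label{eq:straight}
\partial_{w_1}U=\frac{1}{M\delta}\Big(\sum_{|\alpha|\le2}\kappa_\alpha(w)\partial_w^\alpha U+\kappa(w)\partial_tU\Big),
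\end{equation}
where all the Taylor coefficients of $\kappa_\alpha$ and $\kappa$ at $0$ are bounded by $C$.

\emph{A solution with a small Taylor polynomial.} Write $U=\sum U_{l,\alpha}(t-1)^lw^\alpha$ and let $J=\lfloor n/(2A_1)^d\rfloor$. There are at most $J(2N)^{d-1}<n^d$ coefficients $U_{l,\alpha}$ with $l<J$, $\alpha_1=0$ and $|\alpha|<2N$. They are linear in $f$, so we can choose the unit vector $f\in\mathcal E$ to make all of them vanish. Let
\[
a_j=\max\{|U_{l,\alpha}|:l\le j,\ |\alpha|\le N+j\}.
\]
For $j<J$, the coefficients with $\alpha_1=0$ in this maximum are zero. By \eqref{eq:straight}, each of the others is a sum of $O(N^d)$ terms bounded by $CN^2(M\delta)^{-1}a_{j+1}$. Also, $a_J\le2^Je^{C_1n}$ by \eqref{eq:two} and Cauchy's inequality. Therefore
\[
a_0\le\left(\frac{CN^{d+2}}{M\delta}\right)^Je^{C_1n}.
\]
The polynomial $\sum_{|\alpha|\le N}U_{0,\alpha}w^\alpha$, seen as a function of $z$, is holomorphic and bounded by $C^Na_0$ on a ball $B(z_0,c\delta)$. Its Taylor polynomial of degree $N$ at $z_0$ is $T_N$. Hence $|T_N|\le(CR/\delta)^Na_0$ on $B(z_0,2dR)$, and \eqref{eq:lower} gives
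\[
\left(\frac{M\delta}{CN^{d+2}}\right)^J\le2e^{2C_1n}\left(\frac{CR}{\delta}\right)^N.
\]
For large $R$, the integers $J$, $N$ and $n$ are all comparable to $R^2$. Taking $J$-th roots proves ($*$).
\end{proof}

\end{document}
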